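\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\date{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{\it Remark\/}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,{\rm d}}
\newenvironment{proof}{\par\noindent{\it Proof.}}{\hfill$\square$\par\medskip}

\begin{document}
\begin{center}
{\LARGE Exact Minimax Large Deviations in Nonparametric Regression on Functional Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We find an asymptotic equivalent of the minimax probability that an estimator of a H\"older regression function makes an error of given size somewhere on a compact set. The covariate takes its values in a Hilbert space, and no entropy condition is imposed. The prefactor is the spectral radius of a graph on the H\"older class. In finite dimension the result extends to vanishing error sizes and gives a Gumbel law refining Korostelev's constant. For Lipschitz functions of one variable the constant in this law is $2/\pi$, against $1$ for the kernel estimator.}
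\vspace{4mm}\hrule

\section{Introduction}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, where $X$ lies in a separable Hilbert space $\X$ of dimension $1\le d\le\infty$. We work with the model
\[
Y_i=r(X_i)+\varepsilon_i ,
\]
in which the errors are $\mathcal N(0,\sigma^2)$ and independent of the covariates, and $r$ belongs to
\[
\Sigma=\{r:\ |r(x)-r(y)|\le L\|x-y\|^\beta\ \text{ for all }x,y\in\X\},\qquad 0<\beta\le1 .
\]
The standard estimator, see \cite{FV}, is that of Nadaraya and Watson,
\begin{equation}\label{NW}
\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)},\qquad 0/0:=0 .
\end{equation}

\noindent Its logarithmic large deviations were considered by \cite{Cherfi} and by \cite{LO}, pointwise and uniformly over sets with controlled covering numbers. \cite{Cherfi} proposed to replace his covering condition by one on Kolmogorov entropy. He also raised the problem of finding a minimax Bahadur risk for functional data, in the sense of \cite{K96}. For a compact set $\C\subset\X$ and $\lambda>0$, this risk is
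\[
R_n(\lambda)=\inf_{T_n}\ \sup_{r\in\Sigma}P_r\Big(\sup_{x\in\C}|T_n(x)-r(x)|\ge\lambda\Big),
\]
the infimum being over all estimators. Thus $1-R_n(\lambda)$ is the best coverage that a confidence band of half-width $\lambda$ can guarantee.

\noindent For scalar covariates two kinds of results are classical. The first gives the leading term of the logarithm of such risks; see \cite{K96}, \cite{KS}, \cite{KL} and the general theory of \cite{PS}. The second gives the leading term of the level $\lambda$ at which $R_n(\lambda)$ falls from $1$ to $0$. It is due to \cite{K93} and was extended by \cite{Donoho}, \cite{Bertin} and \cite{Gaiffas}. At this precision, with Gaussian errors, a kernel estimator is optimal, and lower bounds come from two hypotheses or from independent bumps.

\noindent In this Note we determine $R_n(\lambda)$ itself up to a factor $1+o(1)$. We do so at a fixed level for functional data and an arbitrary compact set, and at vanishing levels in finite dimension. In general neither the kernel estimator nor independent bumps are then optimal, because the places where an error can occur interact. The least favourable prior is the square of a principal eigenvector of a graph describing this interaction. A squared eigenfunction plays a similar role in second order parametric theory, see \cite{Bickel}.

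\section{Results}\label{results}
Throughout, (\ref{NW}) is used with $K(u)=(1-u^\beta)_+$ and $h=(\lambda/L)^{1/\beta}$. We denote by $\overline R_n(\lambda)$ its maximal error probability, that is, the supremum in $R_n(\lambda)$ for $T_n=\widehat r_n$. With $\Phi$ the standard normal distribution function, put
\[
\Delta_x(y)=(\lambda-L\|y-x\|^\beta)_+,\qquad U_x^2=\frac1{\sigma^2}\sum_{i=1}^n\Delta_x(X_i)^2,\qquad p_n(x)=\E\,\Phi(-U_x).
\]
So $p_n(x)$ is the Bayes error for testing $\Delta_x$ against $-\Delta_x$. Let also
\[
\Gamma_x=-\log\E\, e^{-\Delta_x(X)^2/2\sigma^2},\qquad
v_x=\sigma^{-2}e^{\Gamma_x}\,\E\big[\Delta_x(X)^2e^{-\Delta_x(X)^2/2\sigma^2}\big].
\]

\noindent We make $\Sigma$ a graph by joining $r$ and $r+2\Delta_x$, with an edge labelled $x$, whenever both lie in $\Sigma$. For a bounded weight $w\ge0$ on $\X$ with compact support, the spectral radius of this graph is
\begin{equation}\label{Lambda}
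\Lambda(w)=\sup_\psi\ \sum_{r\in\Sigma}\sum_{x\in\X}2\,w(x)\,\psi(r)\,\psi(r+2\Delta_x),
\end{equation}
where $\psi$ vanishes outside a finite subset of $\Sigma$ and $\sum_r\psi(r)^2=1$. For $\tau=\pm1$, call $(x,\tau)$ a \emph{cusp} of $r$ if $r(y)=r(x)+\tau L\|y-x\|^\beta$ whenever $\|y-x\|\le h$, and set
\[
\overline\Lambda(w)=\sup_{r\in\Sigma}\ \sum_{(x,\tau)\text{ cusp of }r}w(x).
\]
We shall see that $\sup w\le\Lambda(w)\le\overline\Lambda(w)<\infty$. Our first result uses one condition.
\begin{enumerate}
\item[(C.1)] $X$ has a density with respect to a Gaussian measure $\gamma$ with injective covariance. On every ball this density is bounded and bounded away from zero.
\end{enumerate}

\begin{theorem}\label{th1}
Assume {\rm(C.1)}. Let $\C\subset\X$ be any nonempty compact set and fix $\lambda>0$. Put $g=\min_{x\in\C}\Gamma_x$. Let $w(x)=v_x^{-1/2}$ if $x\in\C$ and $\Gamma_x=g$, and $w(x)=0$ otherwise. Then, as $n\to\infty$,
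\[
R_n(\lambda)\sim\Lambda(w)\,\frac{e^{-ng}}{\sqrt{2\pi n}},\qquad
\overline R_n(\lambda)\sim\overline\Lambda(w)\,\frac{e^{-ng}}{\sqrt{2\pi n}} .
\]
\end{theorem}

\begin{remark}
Condition {\rm(C.1)} holds for Brownian motion in $L^2[0,1]$ and for every positive continuous density on $\R^d$. For $\C=\{x\}$ both prefactors equal $v_x^{-1/2}$. Uniformity over a compact set therefore costs only a constant factor over its worst point, however large the entropy of the set.
\end{remark}

\noindent To let the level tend to zero we need another condition.
\begin{enumerate}
\item[(C.2)] $d<\infty$ and $\C=[0,1]^d$. On a closed cube containing $\C$ in its interior, $X$ has a positive continuous Lebesgue density $\ell$, with modulus of continuity $\omega$. Moreover $\lambda=\lambda_n\to0$, $n\lambda^2h^d\to\infty$ and $n\lambda^2h^d\omega(h)\to0$.
\end{enumerate}
Taking $L=\lambda=h=1$ in the definitions, put
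\[
\theta=\lim_{J\to\infty}J^{-d}\Lambda(\mathbf 1_{[0,J]^d}),\qquad
\overline\theta=\lim_{J\to\infty}J^{-d}\,\overline\Lambda(\mathbf 1_{[0,J]^d}).
\]
The limits exist because $\Lambda$ and $\overline\Lambda$ are monotone, subadditive and translation invariant. They depend only on $\beta$ and $d$.

\begin{theorem}\label{th2}
Assume {\rm(C.2)} and let $I_n=h^{-d}\int_\C p_n(x)\dd x$. Then $\theta>0$ and
\[
R_n(\lambda)\sim1-e^{-\theta I_n},\qquad \overline R_n(\lambda)\sim1-e^{-\overline\theta I_n}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\C=[0,1]^d$, and let $X$ have constant density $\ell>0$ near $\C$. Put $M_n=\big(n\ell L^2\sigma^{-2}\int_{\R^d}K(\|y\|)^2\dd y\big)^{1/(2\beta+d)}$. If $\lambda=Lh^\beta$ satisfies, for a fixed real $t$,
\[
(M_nh)^{2\beta+d}=2d\log M_n-\frac{2\beta+3d}{2\beta+d}\log(2d\log M_n)+2\log\frac{\theta}{\sqrt{2\pi}}+2t+o(1),
\]
then $1-R_n(\lambda)\to\exp(-e^{-t})$.
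\end{corollary}
For $d=1$ the first term on the right gives the constant of \cite{K93}. The last theorem compares $\Lambda$ with $\overline\Lambda$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[{\rm(a)}] If $d=\beta=1$, then $\theta=2/\pi$ and $\overline\theta=1$.
\item[{\rm(b)}] If $\beta<1$, $d<\infty$ and $q=2^{d-d/\beta}$, then $q\le\theta/\overline\theta\le q+(1-q)/\sqrt2<1$.
\item[{\rm(c)}] Let $\beta<1$ and $d\le\infty$. Let $w$ be the indicator of two points at distance $sh$, where $s>1$, $s^\beta<2$ and $s^\beta+(s-1)^\beta\ge3$. Then $\Lambda(w)=\sqrt2$ and $\overline\Lambda(w)=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] In the remaining case $\beta=1$, $d\ge2$ there is no interaction, and $\Lambda=\overline\Lambda$ by Lemma \ref{cusps}.
\item[(ii)] The minimax risk is approached by the estimators (\ref{T}) below, which add to $\widehat r_n$ a small correction depending on the estimated shape of $r$.
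\item[(iii)] We do not treat non-Gaussian errors, or vanishing levels when $d=\infty$. We have no closed form for $\theta$ when $\beta<1$.
\end{itemize}
\end{remark}

\section{Proofs}
Dividing the covariates by $h$ and the responses by $\lambda$, we may assume $L=\lambda=h=1$. We still write $\sigma$ for the rescaled noise level. The lemmas are proved in the following framework, which serves both theorems.
\begin{enumerate}
\item[(F)] A compact set $\C_0$ and a Gaussian measure $\gamma$ with injective covariance are fixed. The law of $X$, the noise level $\sigma\ge\sigma_0>0$ and a number $a\in(0,1]$ may depend on $n$, but do not if $d=\infty$. On each ball, for large $n$, the $\gamma$-density of $X$ lies between two fixed positive multiples of $a$. Finally $N:=na/\sigma^2\to\infty$.
\end{enumerate}
Positive constants $c,C$ never depend on $n$, on $r\in\Sigma$ or on points of $\C_0$. We write $B(x,\rho)$ for the open ball and $P_x=\Phi(-U_x)$. Since $\gamma$ has full support, $\inf_{x\in\C_0}\gamma(B(x,\rho))>0$ for each $\rho>0$.

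\subsection{Preliminary lemmas}
\begin{lemma}\label{cusps}
\begin{enumerate}
\item[{\rm(a)}] Distinct cusps of a function are at distance at least $2$, except that for $d=\beta=1$ cusps of opposite signs are only at distance at least $1$. If $r$ and $r+2\tau\Delta_x$ lie in $\Sigma$, then $(x,\tau)$ is a cusp of $r$.
\item[{\rm(b)}] If a finite set $S$ is $2$-separated, then $-\sum_{x\in S}\Delta_x\in\Sigma$. If it is $2^{1/\beta}$-separated, then all sums $\sum_{x\in S}\pm\Delta_x$ lie in $\Sigma$, and $\Lambda(w)\ge\sum_{x\in S}w(x)$.
\item[{\rm(c)}] Keep only the edges with labels in $\C_0$. Then the connected components have bounded cardinality. Unless $d=\beta=1$, the functions of a component have their cusps at the same points and differ only by reversing some of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(x,\tau)$, $(x',\tau')$ be cusps with $0<\|x-x'\|<2$. Then $\tau\|y-x\|^\beta-\tau'\|y-x'\|^\beta$ is constant on $B(x,1)\cap B(x',1)$. Moving $y$ from the midpoint along the segment gives $\tau'=-\tau$ and $\beta=1$. Moving it orthogonally excludes $d\ge2$. Finally $|y-x|+|y-x'|$ is not constant near $x$, so $|x-x'|\ge1$. For the second claim, the H\"older conditions of the two functions between $x$ and $y\in B(x,1)$ bound $\tau(r(y)-r(x))$ above and below by $\|y-x\|^\beta$.

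(b) The first function is $-\max_S\Delta_x$. For the second claim, let $y\in B(x,1)$ and $y'\in B(x',1)$ with $\|x-x'\|^\beta\ge2$. Then $\Delta_x(y)+\Delta_{x'}(y')\le\|y-y'\|^\beta$, since $\|\cdot\|^\beta$ is subadditive. Now take $\psi$ constant on these sums in (\ref{Lambda}).

(c) By (a), the number of cusps in $\C_0$ is bounded. Unless $d=\beta=1$, an edge reverses one cusp and preserves the others, which proves the claim. Let $d=\beta=1$. A shortest path that steps down to $r$ and then up passes through $r+2\Delta_x$, $r$, $r+2\Delta_{x'}$ with $|x-x'|\ge2$. The middle vertex may be replaced by $r+2\Delta_x+2\Delta_{x'}\in\Sigma$. So we may assume that the path first ascends and then descends. Each step changes the integral over $\C_0+[-1,1]$ by $2$. This integral stays in an interval of bounded length, since all vertices agree outside that set. Hence both the diameter and the degrees are bounded.
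\end{proof}
A spectral radius is at most the largest weighted degree. Thus $\sup w\le\Lambda(w)\le\overline\Lambda(w)<\infty$, and (b) also gives $\theta>0$.

\begin{lemma}\label{pn}
Uniformly in $x\in\C_0$,
\[
n\Gamma_x\asymp nv_x\asymp N,\qquad p_n(x)\sim\frac{e^{-n\Gamma_x}}{\sqrt{2\pi nv_x}},\qquad \E P_x^2=o(p_n(x)).
\]
If $\|x-x'\|\ge2$, then ${\rm Cov}(P_x,P_{x'})\le0$.
\end{lemma}
\begin{proof}
The first relation follows from $\E\Delta_x(X)^2\asymp a$ and $\sigma\ge\sigma_0$. Under the law with density $\exp(n\Gamma_x-U_x^2/2)$, the variable $U_x^2$ has mean $nv_x$ and is a sum of independent terms in $[0,\sigma_0^{-2}]$. By Bernstein's inequality it is within a factor $1\pm\eta$ of its mean, except with probability $2e^{-c_\eta N}$. The function $e^{u^2/2}\Phi(-u)$ is bounded on $[0,\infty)$ and equivalent to $1/(u\sqrt{2\pi})$ at infinity. This gives the second relation. The third follows from $\E P_x^2\le\E e^{-U_x^2}\le Ce^{-n\Gamma_x-cN}$.

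Given the number of covariates in $B(x,1)$, the variables $P_x$ and $P_{x'}$ are independent. Their conditional means are respectively decreasing and increasing in that number. This proves the last claim.
\end{proof}

For $r\in\Sigma$ define
\[
D_x(y)=r(x)+\|y-x\|^\beta-r(y)\ge0,\qquad b(x)=b_r(x)=\int\Delta_xD_x\dd\gamma .
\]
Then $b_r(x)=0$ exactly when $(x,+1)$ is a cusp of $r$. The next lemma replaces entropy conditions. It says that the nearby points at which $b$ is small form a set of small Gaussian width.

\begin{lemma}\label{width}
Let $\delta\le1/4$ be small enough, $z\in\C_0$ and $u>0$. Let $A_u\subset\C_0$ be a nonempty compact set on which $\|x-z\|\le\delta$ and $b(x)+b(z)\le u$. Put $\alpha_x=r(x)-r(z)$, $H_x(y)=\|y-x\|^2-\|y-z\|^2$ and $g_x=\Delta_x-\Delta_z$. Then, with $C$ independent of $\delta$ and $u$,
\[
\sup_{A_u}|\alpha_x|\le Cu,\qquad\int\sup_{A_u}H_x^2\dd\gamma\le Cu^2,\qquad\int\sup_{A_u}|g_x|\dd\gamma\le Cu .
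\]
\end{lemma}
\begin{proof}
On $B=B(z,1/2)$ both $\Delta_x$ and $\Delta_z$ are bounded below, so $\int_B(D_x+D_z)\dd\gamma\le Cu$. We have
\[
\|y-x\|^\beta=\big(\|y-z\|^\beta-\alpha_x\big)+D_x(y)-D_z(y).
\]
Apply the nondecreasing map $t\mapsto t_+^{2/\beta}$, whose derivative is locally Lipschitz. This gives, on $B$,
\begin{equation}\label{sandwich}
-CD_z(y)-C\alpha_x^2\le H_x(y)+\tfrac2\beta\,\alpha_x\|y-z\|^{2-\beta}\le CD_x(y)+C\alpha_x^2 .
\end{equation}
Let $e$ be a unit eigenvector of the covariance of $\gamma$. Take second differences with step $e/4$ at points $y\in B(z,1/16)$. They vanish for the affine function $H_x$, and are bounded below by a positive constant for $\|y-z\|^{2-\beta}$. Translation by $\pm e/4$ changes $\gamma$ by a density which is bounded on bounded sets. Integrating and using (\ref{sandwich}), we get $|\alpha_x|\le Cu+C\alpha_x^2$. As $|\alpha_x|\le\delta^\beta$, the first bound follows.

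Now (\ref{sandwich}) yields
\[
\sup_{A_u}\int_B|H_x|\dd\gamma\le Cu,\qquad\int_B\sup_{A_u}(-H_x)_+\dd\gamma\le Cu .
\]
The second inequality holds because $D_z$ does not depend on $x$. Under $\gamma$, $(H_x)$ is a Gaussian process. By the first inequality $|H_x|\le Cu$ with probability at least $\gamma(B)/2$, so its mean and standard deviation are $O(u)$. By the second, $\sup_{A_u\cup\{z\}}(\E H_x-H_x)\le Cu$ with probability at least $\gamma(B)/2$. By Gaussian concentration, this nonnegative supremum has $L^2$ norm $O(u)$. The symmetry of the centred process gives the second bound.

Since $|t^p-1|\le|t-1|$ for $0<p\le1$ and $t\ge0$,
\begin{equation}\label{gbound}
|g_x(y)|\le\min\big\{\|x-z\|\,\|y-z\|^{\beta-1},\ |H_x(y)|\,\|y-z\|^{\beta-2}\big\}.
\end{equation}
If $d<\infty$, the bound on the variance of $H_x$ gives $\|x-z\|\le Cu$, and we integrate the first expression. If $d=\infty$, projection on six coordinates gives $\int\|y-z\|^{-5}\dd\gamma\le C$, and we apply the Cauchy--Schwarz inequality to the second.
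\end{proof}

Upward errors of $\widehat r_n$ are governed by the sign of
\begin{equation}\label{Z}
Z(x)=\frac1{\sigma^2}\sum_i\Delta_x(X_i)\big(Y_i-r(x)-1\big)
=\frac1{\sigma^2}\sum_i\Delta_x(X_i)\big(\varepsilon_i-\Delta_x(X_i)-D_x(X_i)\big).
\end{equation}
Let $m(x)=\log\E e^{Z(x)}$ and ${\rm d}Q_z=e^{Z(z)-m(z)}{\rm d}P_r$. Under $Q_z$ the observations remain independent and identically distributed. The density of $X$ changes by a factor in $[c,C]$, and $Y_i=(r+\Delta_z)(X_i)+\varepsilon_i'$ with $\varepsilon_i'\sim\mathcal N(0,\sigma^2)$ independent of $X_i$.

\begin{lemma}\label{local}
For each $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for large $n$. For every $r\in\Sigma$ and every nonempty compact $A\subset\C_0$ of diameter at most $\delta$, there is $z\in A$ such that, for all real $s$ and all events $E$,
\begin{align}
P_r\big(\sup\nolimits_AZ\ge-s\big)&\le(1+C\eta)\,e^{s-cNb(z)}p_n(z),\label{loc1}\\
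P_r\big(\sup\nolimits_AZ\ge-s,\ E\big)&\le Ce^sp_n(z)\sqrt{NQ_z(E)} .\label{loc2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of $z$.} We have $m(x)=n\log\E\exp\{-(\Delta_x^2/2+\Delta_xD_x)(X)/\sigma^2\}$ and $0\le\Delta_xD_x\le1/2$. So for some constant $\kappa>0$,
\begin{equation}\label{m}
m(x)\le-n\Gamma_x-3\kappa Nb(x).
\end{equation}
Let $z$ maximize $m+\kappa Nb$ on $A$. In the rest of the proof, expectations are under $Q_z$. By Jensen's inequality,
\begin{equation}\label{drift}
\E\,[Z(x)-Z(z)]\le m(x)-m(z)\le\kappa N\big(b(z)-b(x)\big).
\end{equation}
With the notation of Lemma \ref{width}, $Z(x)-Z(z)=\sum_if_i(x)$, where
\[
f_i(x)=\sigma^{-2}\big\{g_x(X_i)(Y_i-r(z)-1)-\alpha_xg_x(X_i)-\alpha_x\Delta_z(X_i)\big\}.
\]
Split the indices into two sets $\mathcal I_1,\mathcal I_2$, each of size at least $n/3$, and put
\[
W_j=\sup_{x\in A}\sum_{i\in\mathcal I_j}f_i(x)-2\kappa Nb(z)\,|\mathcal I_j|/n .
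\]
We claim that for every fixed $t\ge2$, if $\delta$ is small and then $n$ is large,
\begin{equation}\label{mgf}
\E e^{tW_j}\le5 .
\end{equation}

\emph{Step 2: proof of (\ref{mgf}).} Let $A_u=\{x\in A:b(x)+b(z)\le u\}$ and
\[
S_u=\sup_{x\in A_u}\Big|\sum_{i\in\mathcal I_j}\big(f_i(x)-\E f_i(x)\big)\Big| ,
\]
with $S_u=0$ if $A_u$ is empty. Put $\xi_i=|\varepsilon_i'|+4$ and $G=\sup_{A_u}(|g_x|+|\alpha_x|\Delta_z)$. Then $G$ vanishes outside $B(z,2)$, $G\le2\delta^\beta$ and $\int G\dd\gamma\le Cu$. On $A_u$ we have $|f_i(x)|\le F_i:=\sigma^{-2}\xi_iG(X_i)$. Reveal the observations one at a time. The $i$th martingale difference of $S_u$ is bounded in absolute value by $F_i'=F_i+\E F_i$. Therefore
\begin{equation}\label{mart}
\log\E e^{tS_u}\le t\,\E S_u+nt^2\,\E\big[F_1'^2e^{tF_1'}\big]\le t\,\E S_u+C_tN\delta^\beta u .
\end{equation}
Let $\rho_i$ be independent random signs. Symmetrization and the contraction principle for scalar multipliers \citep[Lemma 6.3 and Theorem 4.4]{LT} give
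\[
\E S_u\le CV+Cu\sqrt N,\qquad V=\sigma^{-2}\,\E\sup_{A_u}\Big|\sum_{i\le n}\rho_i\xi_ig_x(X_i)\Big| .
\]

If $d<\infty$, the functions $\Delta_x$ form a VC-subgraph class, because $\|y-x\|^2$ ranges over a finite-dimensional space of functions of $y$. So do the $g_x$. The entropy bound for such classes and Dudley's inequality \citep[Theorem 2.6.7 and Corollary 2.2.8]{VW} yield
\[
V\le C\sigma^{-2}\big(n\,\E\,\xi_1^2G(X_1)^2\big)^{1/2}\le C(N\delta^\beta u)^{1/2}.
\]

If $d=\infty$, then $n\asymp N$. By (\ref{gbound}) and Lemma \ref{width}, the indices with $\|X_i-z\|<2\delta$ contribute to $V$ at most
\[
Cnu\Big(\int_{B(z,2\delta)}\|y-z\|^{-4}\dd\gamma\Big)^{1/2}\le CN\delta^{1/2}u .
\]
For the other indices $\|X_i-x\|\ge\delta$, so $g_x(X_i)=\varphi_i(H_x(X_i))$ with
\[
\varphi_i(v)=\big(1-\max(\|X_i-z\|^2+v,\delta^2)^{\beta/2}\big)_+-\Delta_z(X_i).
\]
These maps are $\delta^{-2}$-Lipschitz and vanish at $0$. By the contraction principle for such maps \citep[Theorem 4.12]{LT}, these indices contribute at most
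\[
C\delta^{-2}\,\E\sup_{A_u}\Big|\sum_i\rho_i\xi_i\mathbf 1_{B(z,2)}(X_i)H_x(X_i)\Big| .
\]
On $B(z,2)$ the law of $X_i$ is at most $k\gamma$ for a fixed integer $k$. Assign the indices independently and uniformly to $k$ groups. In each group, the points lying in $B(z,2)$ are distributed as a sample $X_1',\dots,X_n'$ from $\gamma$ thinned by rejection. By scalar contraction, the last expectation is at most $k\,\E\sup_{A_u}|\sum_i\rho_i\xi_iH_x(X_i')|$. Given the $\rho_i$ and $\xi_i$, this sum has the law of
\[
\Big(\sum_i\xi_i^2\Big)^{1/2}\Big(H_x(X_1')-\int H_x\dd\gamma\Big)+\Big(\sum_i\rho_i\xi_i\Big)\int H_x\dd\gamma
\]
as a process in $x$. Lemma \ref{width} now gives $V\le C(\delta^{1/2}N+\delta^{-2}\sqrt N)\,u$.

Put $u_k=3k/(t\kappa N)$. In both cases, for small $\delta$ and large $n$, (\ref{mart}) gives $\log\E e^{tS_u}\le t\kappa Nu/6$ for all $u\ge u_1$. By (\ref{drift}), $W_j\le\sup_{k\ge1}(S_{u_k}-\kappa Nu_{k-1}/3)$. Hence $\E e^{tW_j}\le\sum_{k\ge1}e^{1-k/2}\le5$.

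\emph{Step 3: conclusion.} Let $\zeta=Z(z)+s+2\kappa Nb(z)$. By the change of measure and (\ref{m}),
\[
P_r\big(\sup\nolimits_AZ\ge-s,\ E\big)\le e^{s-n\Gamma_z-\kappa Nb(z)}\,\E\big[e^{-\zeta};\ \zeta\ge-W_1-W_2,\ E\big].
\]
The Cauchy--Schwarz inequality, (\ref{mgf}) and Lemma \ref{pn} give (\ref{loc2}). For (\ref{loc1}), bound the expectation by
\[
\E\big[e^{-\zeta};\ \zeta\ge-\eta\big]+\sum_{j=1}^2\E\big[e^{-\zeta};\ \zeta\ge-2W_j,\ W_j>\eta/2\big].
\]
Given the covariates, $\zeta$ is normal with variance $U_z^2$. By Bernstein's inequality, the first term is thus at most
\[
e^\eta\,\E\min\big\{1,(2\pi U_z^2)^{-1/2}\big\}\le\big(e^\eta+o(1)\big)\big(2\pi\,\E U_z^2\big)^{-1/2}.
\]
Jensen's inequality, applied to $e^{-\Delta_zD_z/\sigma^2}$ under the original law of $X$ weighted by $\Delta_z^2e^{-\Delta_z^2/2\sigma^2}$, gives $\E U_z^2\ge nv_ze^{-Cb(z)}$.

In the $j$th remaining term, condition on the observations in $\mathcal I_j$ and on all covariates, and use the normal density supplied by the other half of the sample. The halves being independent, this term is at most
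\[
CN^{-1/2}\,\E\big[e^{2W_j};\ W_j>\eta/2\big]\le CN^{-1/2}e^{-(t-2)\eta/2}.
\]
Choose $t$ so that the last exponential is at most $\eta$. The factor $e^{Cb(z)}$ is absorbed by $e^{-\kappa Nb(z)/2}$, and Lemma \ref{pn} gives (\ref{loc1}).
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Let $w\ge0$ be bounded, upper semicontinuous and zero outside $\C_0$. Fix $y_0$ at distance greater than $1$ from $\C_0$. Call $\Psi$ a \emph{potential} if $\Psi(f)$ is a bounded Lipschitz function of finitely many differences $f(y_l)-f(y_0)$, and put
\[
\Lambda_\Psi(w)=\sup_{r\in\Sigma}\ \sum_{(x,\tau)\text{ cusp of }r}w(x)\,e^{\Psi(r+2\tau\Delta_x)-\Psi(r)} .
\]
Note that $\Lambda_0=\overline\Lambda$. We need a continuous version of the Collatz--Wielandt formula.

\begin{lemma}\label{potential}
$\inf_\Psi\Lambda_\Psi(w)\le\Lambda(w)$.
\end{lemma}
\begin{proof}
The set $\mathcal K=\{f\in3\Sigma:f(y_0)=0\}$ is compact and metrizable for pointwise convergence. For bounded $\varphi\ge0$ on $\mathcal K$, let $\mathcal L\varphi(r)=\sum w(x)\varphi(r+2\tau\Delta_x)$, summed over the cusps of $r$, if $r\in\Sigma$. Let $\mathcal L\varphi(r)=0$ otherwise. Limits of cusps are cusps, and distinct cusps cannot merge by Lemma \ref{cusps}(a). So $\mathcal L$ preserves upper semicontinuity.

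On functions vanishing outside $\Sigma$, $\mathcal L$ is the weighted adjacency operator. By Lemma \ref{cusps}(c), $\mathcal L^k1\le C\Lambda(w)^{k-1}$. Given $\Lambda'>\Lambda(w)$, choose $k$ with $\mathcal L^k1<\Lambda'^k$, and let $\varphi_k$ be the constant $\Lambda'^k$.

Suppose that $\varphi_{j+1}$ is continuous and $\varphi_{j+1}>\mathcal L^{j+1}1$. Take continuous functions $\chi_i>\mathcal L^j1$ decreasing to $\mathcal L^j1$. The open sets $\{\mathcal L\chi_i<\varphi_{j+1}\}$ increase to $\mathcal K$, so one of them is $\mathcal K$. This gives a continuous $\varphi_j>\mathcal L^j1$ with $\mathcal L\varphi_j<\varphi_{j+1}$. Descend to $j=1$ and put $\varphi_0=1$. Then $\varphi=\sum_{j=0}^{k-1}\Lambda'^{-j}\varphi_j$ is continuous, $\varphi\ge1$ and $\mathcal L\varphi\le\Lambda'\varphi$. By the Stone--Weierstrass theorem, $\log\varphi$ is a uniform limit of potentials on $\mathcal K$.
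\end{proof}

Fix a potential $\Psi$ and $\eta\in(0,1)$. For each of the points $y_l$, including $y_0$, let $\widetilde r(y_l)$ be the mean of the $Y_i$ with $\|X_i-y_l\|^\beta<\eta$, or $0$ if there are none. Define
\begin{equation}\label{T}
\widehat s(x)=\Psi(\widetilde r+\Delta_x)-\Psi(\widetilde r-\Delta_x),\qquad
T_n(x)=\widehat r_n(x)+\frac{\sigma^2\,\widehat s(x)}{\sum_i\Delta_x(X_i)},
\end{equation}
with $T_n(x)=0$ if the denominator vanishes. Let $Z^\tau$ be the process (\ref{Z}) for $\tau r$ and $\tau Y_i$. The event $\sup_{\C_0}|T_n-r|\ge1$ is contained in
\[
\mathcal E=\big\{Z^\tau(x)\ge-\tau\widehat s(x)\ \text{ for some }x\in\C_0\text{ and }\tau=\pm1\big\}.
\]
This includes the case of a vanishing denominator, where $Z^{\pm1}(x)=0$.

\begin{lemma}\label{upper}
Let $\pi_n>0$ satisfy $\limsup p_n(x_n)/\pi_n\le w(x)$ whenever $x_n\to x$ in $\C_0$. Then, with $C_\Psi$ independent of $\eta$,
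\[
\limsup_{n\to\infty}\ \pi_n^{-1}\sup_{r\in\Sigma}P_r(\mathcal E)\le\Lambda_\Psi(w)+C_\Psi\eta .
\]
\end{lemma}
\begin{proof}
By compactness it suffices to treat a sequence $r_n\in\Sigma$ such that $r_n-r_n(y_0)$ converges pointwise to some $r\in\Sigma$. Then $b_{\tau r_n}\to b_{\tau r}$ uniformly on $\C_0$. Take $\delta$ as in Lemma \ref{local}. Decrease it so that $\delta^\beta\le\eta$, and so that $w\le w(x_*)+\eta$ within distance $\delta$ of each cusp $(x_*,\tau)$ of $r$ in $\C_0$.

Fix $\tau$. Cover $\C_0$ by the sets $A=\{x\in\C_0:\|x-x_*\|\le\delta/2\}$, one for each cusp of sign $\tau$, and by finitely many compact sets of diameter at most $\delta$ on which $b_{\tau r}>0$. Since $\widehat s$ is bounded, the latter contribute $o(\pi_n)$ by (\ref{loc1}).

For a set $A$ of the first kind, let $z$ be given by Lemma \ref{local} applied to $\tau r_n$. Under $Q_z$ the regression function of $Y$ is $r_n+\tau\Delta_z\in2\Sigma$. Let $E$ be the event that $|\widetilde r-r_n-\tau\Delta_z|>3\eta$ at some $y_l$. Binomial and normal tail bounds give $Q_z(E)\le Ce^{-c_\eta N}$. So $E$ contributes $o(\pi_n)$ by (\ref{loc2}). Outside $E$, for large $n$ and all $x\in A$,
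\[
\tau\widehat s(x)=\Psi(\widetilde r+\tau\Delta_x)-\Psi(\widetilde r-\tau\Delta_x)\le\Psi(r+2\tau\Delta_{x_*})-\Psi(r)+C_\Psi\eta .
\]
Apply (\ref{loc1}) with the right side as $s$. We have $\limsup p_n(z)/\pi_n\le w(x_*)+\eta$. It remains to sum over the boundedly many cusps.
\end{proof}

For the lower bound, fix $\psi\ge0$ as in (\ref{Lambda}). Consider the finite graph on its support formed by the edges $e=\{r,r'\}$ whose label $x_e$ has $w(x_e)>0$. Put $c_e=2\psi(r)\psi(r')$. Let $l_r$ be $\psi(r)^2$ times the density of the responses under $r$, given the covariates. Adjacent functions differ by $2$ at $x_e$. So the vertices at which an estimator makes an error of at least $1$ form a vertex cover $\mathcal V$, that is, they meet every edge. Under the prior $\psi^2$, the conditional error probability of any estimator is therefore at least
\[
q=\int\min_{\mathcal V}\sum_{r\in\mathcal V}l_r .
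\]

\begin{lemma}\label{lower}
For each $\eta>0$, $\ q\ge\sum_e\big\{(1-\eta)c_eP_{x_e}-C_{\psi,\eta}P_{x_e}^2\big\}$.
\end{lemma}
\begin{proof}
For a neighbour $r'$ of $r$, put $a_{rr'}=\min(1,l_{r'}/l_r)$. Bonferroni's inequality gives $1\ge\sum_{r'}a_{rr'}-\sum_{r'\ne r''}a_{rr'}a_{rr''}$. Multiply by $l_r$ and sum over $r\in\mathcal V$ to get
\[
q\ge\sum_{e=\{r,r'\}}\int\min(l_r,l_{r'})-\sum_r\sum_{r'\ne r''}\int l_r\,a_{rr'}a_{rr''} .
\]
Write $U=U_{x_e}$ and $t=\log(\psi(r)/\psi(r'))$. For $U>0$,
\[
\int\min(l_r,l_{r'})=\psi(r)^2\,\Phi(-U-t/U)+\psi(r')^2\,\Phi(-U+t/U),
\]
which is equivalent to $c_eP_{x_e}$ as $U\to\infty$. For every $U\ge0$ the integral is therefore at least $(1-\eta)c_eP_{x_e}-CP_{x_e}^2$. It is also at most $2P_{x_e}$.

Two edges at $r$ come from two cusps of $r$. If these have the same sign, their balls are disjoint, and $a_{rr'}$, $a_{rr''}$ are conditionally independent under $r$. Otherwise one is increasing and the other decreasing in the errors, and Harris's inequality makes them negatively correlated. In both cases $\int l_ra_{rr'}a_{rr''}\le CP_{x_e}P_{x_{e'}}\le C(P_{x_e}^2+P_{x_{e'}}^2)$, where $e,e'$ are the two edges.
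\end{proof}

There is a similar bound for $\widehat r_n$. At a cusp $(x,\tau)$ of $r$ with $U_x>0$, the event $\tau(\widehat r_n-r)(x)\ge1$ has conditional probability $P_x$, by (\ref{Z}). For cusps of one sign these events are conditionally independent. Applying Harris's inequality between the two signs, we get, for any finite set $S$ of cusp locations,
\begin{equation}\label{lowNW}
P_r\Big(\max_S|\widehat r_n-r|<1\ \Big|\ X_1,\dots,X_n\Big)\le\exp\Big\{-\sum_{x\in S}(P_x-2P_x^2)\Big\}.
\end{equation}
The terms with $U_x=0$ vanish on the right.

We can now conclude. Condition (C.1) gives (F) with $\C_0=\C$ and $a=1$. The functions $\Gamma_x$ and $v_x$ are continuous and positive. By Lemma \ref{pn}, the weight of the theorem and $\pi_n=e^{-ng}/\sqrt{2\pi n}$ satisfy the hypothesis of Lemma \ref{upper}. Moreover $p_n(x)\sim w(x)\pi_n$ where $w(x)>0$. The upper bound for $R_n$ follows from Lemmas \ref{potential} and \ref{upper}, and that for $\overline R_n$ from the choice $\Psi=0$. For the lower bounds, take expectations in Lemma \ref{lower} and in (\ref{lowNW}), use $\E P_x^2=o(p_n(x))$, and optimize over $\psi$ and over $r$ respectively.

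\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor}}
After rescaling, $\C=[0,1/h]^d$, $I_n=\int_\C p_n$ and $\sigma\to\infty$. Here $h$ still denotes the original bandwidth. Any sequence of cubes of fixed size meeting $\C$ satisfies (F) after translation, with $a=h^d$. So the lemmas hold uniformly over such cubes.

For $x,x'$ at bounded distance, $n|\Gamma_x-\Gamma_{x'}|=O(N\omega(h))\to0$ and $v_x/v_{x'}\to1$. Thus $p_n(x)/p_n(x')\to1$ uniformly. Consequently, for a grid of cubes $B$ of fixed volume $|B|$ and any points $x_B\in B$,
\begin{equation}\label{riemann}
\sum_Bp_n(x_B)\sim I_n/|B| .
\end{equation}
This holds whether we sum over the cubes inside $\C$ or over those meeting it. Indeed, the boundary layer of cubes can be compared with arbitrarily many inner layers. Passing to subsequences, we may assume that $I_n$ is bounded or tends to infinity.

\medskip\noindent\emph{Upper bound.} Only the case of bounded $I_n$ needs proof. Fix $\eta>0$ and a large $J$. Cover $\C$ by a grid of cubes $B$ of side $J$, and use on each a translate of the same estimator (\ref{T}). By Lemmas \ref{potential} and \ref{upper} with $w=\mathbf 1_{[0,J]^d}$, it can be chosen so that the corresponding events satisfy
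\[
P_r(\mathcal E_B)\le(\theta+\eta)J^dp_n(x_B)
\]
for all $r$ and $B$, when $n$ is large.

Partition $\R^d$ into small cubes of diameter $1/2$. Call the design good if each small cube within distance $1$ of some $B$ contains between half and twice its expected number of covariates. The design fails to be good with probability at most $\sum_BCe^{-cN\sigma^2}$. This is $o(I_n)$, because $p_n\ge e^{-CN}$ and $\sigma\to\infty$.

For a good design, $U_x^2\ge cN$ on every $B$. Since $|\Delta_x-\Delta_{x'}|\le\|x-x'\|^\beta$, Dudley's inequality bounds the conditional mean of $\sup_B|\sigma^{-2}\sum_i\Delta_x(X_i)\varepsilon_i|$ by $C\sqrt N$. By (\ref{Z}) and the boundedness of $\widehat s$, the conditional probabilities $t_B$ of the events $\mathcal E_B$ are then $O(N^{-1/2})$.

Given the design, $\mathcal E_B$ depends only on the errors at covariates within a bounded distance of $B$. So these events have a dependency graph of bounded degree. The Lov\'asz local lemma \citep[Lemma 5.1.1]{AS} states that if $t_B\le s_B\prod_{B'\sim B}(1-s_{B'})$ with $s_B\in[0,1)$, then no event occurs with probability at least $\prod_B(1-s_B)$. For large $n$ it applies with $s_B=(1+\eta)t_B$. Hence the error probability is at most
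\[
o(I_n)+\E\big[1-e^{-(1+2\eta)\sum_Bt_B}\big]\le o(I_n)+1-e^{-(1+3\eta)(\theta+\eta)I_n},
\]
by Jensen's inequality and (\ref{riemann}). Let $\eta\to0$. The choice $\Psi=0$ gives the bound for $\overline R_n$.

\medskip\noindent\emph{Lower bound.} Fix $\eta\in(0,1)$ and a large $J$. For $w=\mathbf 1_{[0,J]^d}$, choose $\psi\ge0$ supported on one component, with $\sum_ec_e\ge\Lambda(w)-1$. All its vertices agree outside $B_1=[-1,J+1]^d$. Let $B_0=[-1-\eta J,\,J+1+\eta J]^d$. Tile $\R^d$ by successive reflections of $B_0$, and let $\phi:\R^d\to B_0$ be the folding map, which is $1$-Lipschitz. Choose a vertex $r_B$ for each tile $B$, and set $r=r_B\circ\phi$ on $B$.

We check that $r\in\Sigma$. For $\beta=1$ this holds because $r$ is continuous and $1$-Lipschitz on each tile. Let $\beta<1$, and let $y,y'$ lie in different tiles. If $\phi(y)$ or $\phi(y')$ is outside $B_1$, a single vertex gives both values, and the H\"older inequality holds. Otherwise put $u=\|\phi(y)-\phi(y')\|\le\sqrt d\,(J+2)$. The segment from $y$ to $y'$ crosses a face, so $\|y-y'\|^2\ge u^2+4\eta^2J^2$. Vertices differ by at most $2$, by Lemma \ref{cusps}(c). For large $J$ we therefore have
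\[
|r(y)-r(y')|\le u^\beta+2\le(u^2+4\eta^2J^2)^{\beta/2}\le\|y-y'\|^\beta .
\]

Draw the $r_B$ independently from $\psi^2$ for the tiles inside $\C$, and fix the others. Given the design, the data in different tiles are independent, and the posterior is a product. Success on a tile $B$ is a condition on $r_B$ alone. So any estimator succeeds with conditional probability at most $\prod_B(1-q_B)\le e^{-\sum q_B}$, where $q_B$ is the quantity of Lemma \ref{lower} for the tile $B$. Writing $x_{e,B}$ for the copy of $x_e$ in $B$, that lemma gives
\[
\sum_Bq_B\ge\Xi-\Xi',\qquad\Xi=(1-\eta)\sum_{B,e}c_eP_{x_{e,B}},\qquad\Xi'=C\sum_{B,e}P_{x_{e,B}}^2 .
\]
By Lemma \ref{pn}, terms from different tiles are negatively correlated, and both $\E\Xi'$ and ${\rm Var}\,\Xi$ are $o(\E\Xi)$. If $I_n\to\infty$, then $\sum q_B\to\infty$ in probability and $R_n\to1$. If $I_n$ is bounded, Taylor's formula gives
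\[
R_n(\lambda)\ge1-e^{-\E\Xi}-\tfrac12{\rm Var}\,\Xi-\E\Xi'=(1-o(1))\big(1-e^{-\E\Xi}\big).
\]
By (\ref{riemann}), $\E\Xi\sim(1-\eta)|B_0|^{-1}I_n\sum_ec_e$. Let $J\to\infty$ and then $\eta\to0$. For $\overline R_n$, fold a single function attaining $\overline\Lambda(w)$, and use (\ref{lowNW}) in place of Lemma \ref{lower}. This proves the theorem.

\medskip\noindent For the corollary, return to the original units and put $u^2=(M_nh)^{2\beta+d}\sim2d\log M_n$. Condition (C.2) holds. We have $n\Gamma_x=\frac12u^2(1+O(\lambda^2))=\frac12u^2+o(1)$ and $nv_x\sim u^2$. Since $h^{-d}=M_n^du^{-2d/(2\beta+d)}$, Lemma \ref{pn} gives
\[
\theta I_n\sim\frac{\theta}{\sqrt{2\pi}}\,M_n^d\,u^{-(2\beta+3d)/(2\beta+d)}e^{-u^2/2}\longrightarrow e^{-t}.
\]

\subsection{Proof of Theorem \ref{th3}}
(a) Cusps are $1$-separated, and the distance to $2\mathbb Z$ has a cusp at each integer. So $\overline\theta=1$.

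Let $J=2k$. Consider the functions that vanish outside $(0,J)$ and have slope $\pm1$ on each interval $(i-1,i)$, $1\le i\le J$. They are indexed by the positions $i_1<\dots<i_k$ of their ascents. An edge moves one position to a vacant neighbouring site. This is the hopping model of \cite{LSM}. The determinant
\[
\psi(i_1,\dots,i_k)=\det\Big(\sin\frac{\pi j\,i_l}{J+1}\Big)_{1\le j,l\le k}
\]
is not identically zero. It vanishes when two positions coincide or one equals $0$ or $J+1$. It is therefore an eigenvector, with eigenvalue $\sum_{j\le k}2\cos\frac{\pi j}{J+1}\sim2J/\pi$. Hence $\theta\ge2/\pi$.

The converse must cover all Lipschitz functions. We use an exponential Cauchy transform of the kind that \cite{Kerov} attached to continual Young diagrams. Let $I=[-1,J+1]$. For $r\in\Sigma$, $\zeta\in\mathbb C\setminus I$ and $x\in[0,J]$, put
\[
G(\zeta)=\exp\Big(\frac12\int_I\frac{r'(t)}{t-\zeta}\dd t\Big),\qquad
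s_x(r)=\frac12\int_{\{t\in I:\,|t-x|>1\}}\frac{r'(t)}{t-x}\dd t .
\]
Since $|r'|\le1$, the exponent has imaginary part at most $\pi/2$ in modulus. So $G$ and $1/G$ have nonnegative real parts. The function $F=G+1/G$ is at least $2$ on $\R\setminus I$, and equals $2+O(|\zeta|^{-2})$ at infinity. Cauchy's theorem gives $\int_\R(F(t+{\rm i}\eta)-2)\dd t=0$ for $\eta>0$. By dominated convergence outside $[-2,J+2]$,
\begin{equation}\label{mass}
\limsup_{\eta\downarrow0}\int_{-2}^{J+2}{\rm Re}\,F(t+{\rm i}\eta)\dd t\le2(J+4).
\end{equation}
In the upper half-plane near $0$,
\[
\exp\Big(\frac12\int_{-1}^1\frac{{\rm sgn}\,t}{t-\zeta}\dd t\Big)=\frac{{\rm i}\sqrt{1-\zeta^2}}{\zeta},
\]
as one checks on the imaginary axis. Near a cusp $(x,\tau)$ we thus have $G(\zeta)^\tau={\rm i}\,e^{\tau s_x(r)}/(\zeta-x)+O(1)$. Arbitrarily small neighbourhoods of $x$ therefore contribute at least $\pi e^{\tau s_x(r)}$ to (\ref{mass}). Summing over the cusps in $[0,J]$,
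\[
\sum_{(x,\tau)}e^{\tau s_x(r)}\le\frac2\pi(J+4)\qquad\text{for every }r\in\Sigma .
\]
The two ends $r$ and $r+2\Delta_x$ of an edge have cusps of signs $+1$ and $-1$ at $x$, and the same value of $s_x$. Insert
\[
2\psi(r)\psi(r+2\Delta_x)\le e^{s_x}\psi(r)^2+e^{-s_x}\psi(r+2\Delta_x)^2
\]
in (\ref{Lambda}). This gives $\Lambda(\mathbf 1_{[0,J]})\le2(J+4)/\pi$, so $\theta=2/\pi$.

\medskip\noindent(b) By Lemma \ref{cusps}, $\overline\Lambda(\mathbf 1_{[0,J]^d})$ is the largest size of a $2$-separated subset of the cube. By scaling, the largest size of a $2^{1/\beta}$-separated subset is $(q\overline\theta+o(1))J^d$. Lemma \ref{cusps}(b) now gives $\theta\ge q\overline\theta$.

Consider a component, with set $S$ of cusp locations in the cube. At $x\in S$ its vertices take the value $k_x-\tau_x$, where $k_x$ is fixed and $\tau_x$ is the sign of the cusp. Call $x,x'\in S$ close if $\|x-x'\|^\beta<2$. The H\"older condition then excludes at least one of the sign patterns $(+,-)$ and $(-,+)$. So the edges labelled $x$ or $x'$ form paths with at most three vertices, whose spectral radius is at most $\sqrt2$. The edges with a single label have spectral radius at most $1$.

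Take a maximal family of disjoint close pairs. The set $S'$ of unpaired points is $2^{1/\beta}$-separated. By subadditivity, the component has spectral radius at most $|S|/\sqrt2+(1-1/\sqrt2)|S'|$. Divide by $J^d$ and let $J\to\infty$.

\medskip\noindent(c) The hypotheses imply $s>2$, so $\overline\Lambda(w)=2$. The argument of (b) gives $\Lambda(w)\le\sqrt2$. Let $x,x'$ be the two points, and write $t=\|y-x\|^\beta$, $t'=\|y-x'\|^\beta$ and $\epsilon=2-s^\beta$. Always $t+t'\ge2-\epsilon$. If one of $t,t'$ is at most $1$, the other is at least $(s-1)^\beta\ge1+\epsilon$. If both are at least $1$, concavity gives $t+t'\ge1+(s-1)^\beta\ge2+\epsilon$. With $f=\min\{t'-1+\epsilon,\,(1+\epsilon-t')_+\}$, these inequalities give
\begin{gather*}
f-\Delta_x=\min(f,\,t-1),\qquad f+\Delta_x=\max(f,\,1-t),\\
f+\Delta_x+2\Delta_{x'}=\max(0,\,1-t,\,1+\epsilon-t').
\end{gather*}
Since $\Sigma$ is closed under minima and maxima, these three functions lie in $\Sigma$. They form a path with spectral radius $\sqrt2$, which completes the proof.

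\begin{thebibliography}{99}\small
\bibitem[Alon and Spencer(2008)]{AS} Alon, N., Spencer, J. (2008). {\it The Probabilistic Method}, 3rd ed. Wiley.
\bibitem[Bertin(2004)]{Bertin} Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. {\it J. Statist. Plann. Inference} 123, 225--242.
\bibitem[Bickel(1981)]{Bickel} Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Ann. Statist.} 9, 1301--1309.
\bibitem[Cherfi(2009)]{Cherfi} Cherfi, M. (2009). Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137.
\bibitem[Donoho(1994)]{Donoho} Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. {\it Probab. Theory Related Fields} 99, 145--170.
\bibitem[Ferraty and Vieu(2006)]{FV} Ferraty, F., Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer.
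\bibitem[Ga{\"\i}ffas(2005)]{Gaiffas} Ga{\"\i}ffas, S. (2005). Sharp estimation in sup norm with random design. arXiv:math/0509634.
\bibitem[Kerov(1993)]{Kerov} Kerov, S.V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. {\it Funct. Anal. Appl.} 27, 104--117.
\bibitem[Korostelev(1993)]{K93} Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. {\it Teor. Veroyatnost. i Primenen.} 38, 875--882.
\bibitem[Korostelev(1996)]{K96} Korostelev, A.P. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. {\it Ann. Statist.} 24, 1075--1083.
\bibitem[Korostelev and Leonov(1996)]{KL} Korostelev, A.P., Leonov, S.L. (1996). Minimax Bahadur efficiency for small confidence levels. {\it Problems Inform. Transmission} 32, 303--313.
\bibitem[Korostelev and Spokoiny(1996)]{KS} Korostelev, A.P., Spokoiny, V. (1996). Exact asymptotics of minimax Bahadur risk in Lipschitz regression. {\it Statistics} 28, 13--24.
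\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M., Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\bibitem[Lieb et~al.(1961)]{LSM} Lieb, E., Schultz, T., Mattis, D. (1961). Two soluble models of an antiferromagnetic chain. {\it Ann. Physics} 16, 407--466.
\bibitem[Louani and Ould~Maouloud(2011)]{LO} Louani, D., Ould Maouloud, S.M. (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.
\bibitem[Puhalskii and Spokoiny(1998)]{PS} Puhalskii, A., Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. {\it Bernoulli} 4, 203--272.
\bibitem[van~der Vaart and Wellner(1996)]{VW} van der Vaart, A.W., Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}
\end{document}
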